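# Bayesian Networks Specified Using Local First-Order Definitions: A Dichotomy for Data Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman and Mauá showed that Bayesian networks specified in a fragment of DL-Lite have polynomial data complexity, while some network specified in $\mathcal{EL}$ has #P-hard data complexity. We find the exact border between these behaviors in a much larger class. Root relations are unary or binary, with probabilities strictly between zero and one. All other relations are unary, and are defined by first-order formulas with no individual names and any number of variables. Definitions must be *local*: their value at an individual depends only on its connected component. For each such network, inference with arbitrary evidence is polynomial if the network can be rewritten in a counting extension of the DL-Lite fragment, and is #P-hard otherwise. In the polynomial case, a probability can be compared exactly with a threshold in polynomial time even when the domain size is in binary. Unless FPT = W[1], the dichotomy fails if locality is dropped or ternary roots are admitted.

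## Introduction

A few logical definitions and probabilistic assessments can describe a Bayesian network over a large population. Such a description is usually written once and then queried against ever more observations. Its cost is therefore measured by *data complexity*, where the network is fixed and the input consists of the query, the evidence and the domain size.

Cozman and Mauá (2015) studied how this cost depends on the specification language. Their Theorem 4 gives polynomial data complexity for DLDiet, a fragment of DL-Lite, even with evidence on binary relations. Their Theorem 5 exhibits a #P-hard network in a language based on $\mathcal{EL}$. Later they used edge-cover counting to handle inverse roles, for negation-free definitions and positive assignments (Cozman and Mauá 2018). These results concern whole languages. They do not say which networks of an expressive language are tractable.

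Related work restricts the problem in other ways. Lifted inference handles two-variable logic with counting (Kuželka 2021), but its guarantees for binary evidence need structure such as bounded Boolean rank or bounded treewidth (Van den Broeck and Darwiche 2013; Kůla et al. 2026). In probabilistic databases there are dichotomies for unions of conjunctive queries (Dalvi and Suciu 2012; Kenig and Suciu 2021), for homomorphism-closed queries on binary vocabularies (Amarilli and Ceylan 2022), and for queries with negation but no repeated relations (Fink and Olteanu 2016). These treat one fixed query, whereas our evidence may constrain defined relations at any set of individuals.

In this paper we classify every network with unary and binary roots, probabilities in $(0,1)$, and unary relations defined by local first-order formulas without individual names. The class includes the constructs of DLDiet, $\mathcal{EL}$ and $\mathcal{ALC}$, inverse roles, number restrictions, and connected patterns with any number of variables and any nesting of negation. *Inference is polynomial if no ground root atom can influence two individuals, and it is #P-hard otherwise.* The first case consists exactly of the networks that can be rewritten in a counting extension of DLDiet.

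After fixing notation we state the dichotomy. We then give the algorithms, prove hardness, and close with consequences and limits.

## Basic Concepts

We use the specification scheme of Cozman and Mauá (2015). A *root* relation has a rational probability, and all ground root atoms are independent. A *defined* relation is given by an equivalence $s(x)\Leftrightarrow F(x)$, and the definitions are acyclic.

Unless stated otherwise, the following conventions hold. Relations are unary (*concepts*) or binary (*roles*), and every role is a root. Bodies are function-free first-order formulas with equality and without individual names. Further defined relations of any arity may serve as abbreviations, provided they are never observed or queried.

A *world* is a finite domain with a truth value for each ground root atom. Unfolding the definitions turns each defined concept $s$ into a formula $\varphi_s(x)$ over the roots. Two networks are *equivalent* if they have the same roots and probabilities and their defined concepts agree in every world.

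For a fixed network $\mathbb B$, the problem $\mathsf{DINF}(\mathbb B)$ is to compute $\mathbb P(Q\mid\mathbf E)$ on the domain $\{1,\dots,N\}$. Here $N$ is in unary, $Q$ is a ground literal, and $\mathbf E$ is a set of ground literals with positive probability. Literals may be positive or negative, on concepts or on roles. By grounding, the problem is in $\mathsf{FP}^{\#\mathsf P}$. Hardness refers to polynomial-time Turing reductions, so by the chain rule we may also query conjunctions of literals.

Two distinct individuals are *adjacent* if they occur together in a true root atom. Distances and connected components refer to this graph. We use three known facts.

**(F1)** For each first-order formula $\varphi(x)$ there is a radius such that, in every world, individuals with isomorphic pointed neighborhoods of that radius agree on $\varphi$ (Gaifman 1982).

**(F2)** Counting perfect matchings in simple bipartite graphs is #P-hard (Valiant 1979).

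**(F3)** Fix a symmetric $2\times2$ matrix $K$ with positive rational entries and nonzero determinant. Given a graph, it is #P-hard to compute $\sum_\sigma\prod_{\{u,v\}}K_{\sigma(u)\sigma(v)}$, where $\sigma$ ranges over maps from vertices to $\{0,1\}$ and the product is over edges (Bulatov and Grohe 2005). This remains true for simple graphs (Govorov, Cai, and Dyer 2020).

## Local Networks and the Dichotomy

A network is *local* if, for each defined concept $s$, the truth of $\varphi_s(a)$ is unchanged when a world is restricted to the component of $a$. For instance, it suffices that every quantifier range over neighbors of an individual already in scope. Hence all networks in the description logic $\mathcal{ALCQI}$ are local.

**The tractable language** An *orientation* chooses, for each role $r$, one of the atoms $r(x,y)$ and $r(y,x)$. Write $\vec r(x,y)$ for the chosen one. A network is in $\mathsf{DLDiet}^{\ge}$ if there is one orientation for which all bodies are Boolean combinations of concepts $s(x)$, loops $r(x,x)$, and formulas

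$$\exists^{\ge k}y:\ y\ne x\wedge\beta(x,y).$$

Here $\beta$ is a Boolean combination of atoms $\vec r(x,y)$ that is false when all those atoms are false. This language contains DLDiet, whose only quantified formulas are $\exists y:r(x,y)$.

**Influence** A ground root atom is *pivotal* for a defined atom $s(a)$ in a world if flipping it changes $\varphi_s(a)$. It *influences* the individual $a$, on a given domain, if it is pivotal for some defined atom $s(a)$ in some world on that domain.

**Theorem 1** *Let $\mathbb B$ be a local network whose probabilities lie in $(0,1)$. The following are equivalent:*

*(a) on every domain, each ground root atom influences at most one individual;*

*(b) $\mathbb B$ is equivalent to a network in $\mathsf{DLDiet}^{\ge}$.*

*If they hold, $\mathsf{DINF}(\mathbb B)$ is in* FP. *Otherwise it is* #P-*hard.*

The criterion does not depend on the values of the probabilities. The proof occupies this section and the next two. We begin with a standard observation.

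**Lemma 1** *Consider worlds made of a fixed base, containing $a$, and of disjoint pieces, with no true atom joining two pieces. Each piece has one of finitely many shapes, where a shape fixes the atoms inside the piece and between the piece and the base. If $\varphi$ has quantifier rank at most $q$, then $\varphi(a)$ depends only on the number of pieces of each shape, truncated at $q$.*

*Proof.* Play the $q$-round Ehrenfeucht–Fraïssé game on two worlds with equal truncated numbers. Duplicator copies moves made in the base or in pieces already matched. A move in a new piece is answered in a new piece of the same shape, and one is always available. □

Fix $q\ge1$ bounding the quantifier ranks of all $\varphi_s$. We identify two obstructions.

- The network has a *remote atom* if, in some world, an atom that does not mention $a$ is pivotal for some $s(a)$.
- A role $r$ is *shared* if some $r(a,b)$ with $a\ne b$ is pivotal for some $s(a)$, and some $r(a',b')$ with $a'\ne b'$ is pivotal for some $s'(b')$. The two worlds may differ.

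**Lemma 2** *For a local network, each of (a) and (b) is equivalent to the absence of remote atoms and shared roles.*

*Proof.* Given an orientation, say that $a$ *owns* its root concept atoms, its loops, and the atoms $\vec r(a,b)$. Every root atom has exactly one owner. In $\mathsf{DLDiet}^{\ge}$ an atom can influence only its owner, so (b) implies (a).

Suppose a remote atom is pivotal for $s(a)$. By locality it remains pivotal when we add an isolated individual $a'$. Exchanging $a$ and $a'$ fixes the atom, so it influences both individuals. Now suppose $r$ is shared. Rename individuals and add isolated ones so that the two worlds have the same domain, with $a=a'$ and $b=b'$. Then $r(a,b)$ influences both $a$ and $b$. So (a) excludes both obstructions.

Finally, suppose neither obstruction occurs. As no role is shared, there is an orientation in which $\vec r(b,a)$, for $b\neq a$, is never pivotal for any $s(a)$. As there is no remote atom, only atoms owned by $a$ can be pivotal for $s(a)$. Make all other atoms false, one at a time, and discard the individuals outside the component of $a$. This preserves $\varphi_s(a)$ and leaves a star centered at $a$.

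By Lemma 1, $\varphi_s(a)$ is determined by the root concepts and loops of $a$, together with the number of leaves $b$ having each nonzero pattern of atoms $\vec r(a,b)$, truncated at $q$. Every function of these data is expressible in $\mathsf{DLDiet}^{\ge}$ with numbers $k\le q$. So (b) holds. □

## Tractable Networks

With $N$ in binary, a probability may have exponentially many digits. We can nevertheless compare it exactly with a threshold.

**Theorem 2** *Let $\mathbb B$ be a fixed network in $\mathsf{DLDiet}^{\ge}$, with any rational probabilities. Then $\mathsf{DINF}(\mathbb B)$ is in* FP. *Moreover, given $Q$, $\mathbf E$, a rational $\delta$, and $N$ in binary, one can decide in polynomial time whether $\mathbb P(Q\mid\mathbf E)>\delta$.*

*Proof.* Let $\mathbf E_a$ contain the literals of $\mathbf E$ on defined atoms $s(a)$ and on root atoms owned by $a$. These events depend on disjoint sets of root atoms, so $\mathbb P(\mathbf E)=\prod_a\mathbb P(\mathbf E_a)$.

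To compute a factor, scan the individuals $b\ne a$. The state of the scan records how often each nonzero pattern of atoms $\vec r(a,b)$ has occurred, truncated at the largest number in the network. For each of the constantly many states, maintain the probability of reaching it while agreeing with the evidence scanned so far. At the end, sum over the states and the values of the root concepts and loops of $a$ that satisfy $\mathbf E_a$. The same method gives $\mathbb P(Q,\mathbf E)$, which proves the first claim.

For the second, let $n$ individuals be mentioned in $Q$ or $\mathbf E$, and put $M=N-n$. Only these $n$ individuals contribute factors. Scanning an unmentioned individual multiplies the state vector by a fixed rational matrix. The matrix is triangular because counts never decrease. So, for $M$ above a constant, each entry of its $M$th power has the form $\sum_iP_i(M)\lambda_i^M$, with fixed rational polynomials $P_i$ and fixed positive rationals $\lambda_i$. Smaller $M$ is covered by the first claim.

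Evaluate each $P_i(M)$ exactly and multiply out the $n$ factors, treating the $\lambda_i^M$ as indeterminates. After merging equal bases and dropping zero terms, we obtain in polynomial time an expression

$$\mathbb P(Q,\mathbf E)-\delta\,\mathbb P(\mathbf E)=\sum_jc_j\beta_j^M,\qquad\beta_1>\beta_2>\dots>0,$$

where each $\beta_j$ is a product of $n$ of the $\lambda_i$. If the sum is empty, the answer is no.

Otherwise we use Baker's theorem on linear forms in logarithms (Baker and Wüstholz 1993). It gives a constant $C$, depending only on the $\lambda_i$, such that a product $\prod_i\lambda_i^{e_i}$ with integers $|e_i|\le n$ either equals 1 or differs from 1 by at least $(n+2)^{-C}$. Thus $\beta_j/\beta_1\le1-(n+2)^{-C}$ for $j>1$. If

$$M>(n+2)^C\left\lceil\log_2\frac{\sum_j|c_j|}{|c_1|}\right\rceil,$$

the sum has the sign of $c_1$. If not, $M$ is polynomial in the input length and we evaluate the sum exactly. □

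## Hard Networks

We first prove hardness for a problem on bipartite graphs. We then show that each obstruction lets a network simulate it.

**The report problem** Fix a finite set $\Lambda$ of *bits*, with rational probabilities $p_i\in(0,1)$. A *link* is a vector $\omega\in\{0,1\}^\Lambda$. A *tally* is a vector with entries in $\{0,\dots,q\}$, indexed by the nonzero links. Tallies are ordered coordinatewise, and $\oplus$ is coordinatewise addition truncated at $q$. Inside such sums, a nonzero link stands for its unit vector and the zero link stands for the zero tally.

Fix functions $f,f'$ from tallies to $\{0,1\}$. An instance of the *report problem* contains a simple bipartite graph. Each edge $e$ carries a random link $\omega_e$, and all bits on all edges are independent. A left vertex $u$ reports $f(\bigoplus_{e\ni u}\omega_e)$, and a right vertex $v$ reports $f'(\bigoplus_{e\ni v}\omega_e)$. The instance prescribes some bits and some reports. We must compute the probability of those reports given those bits.

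For a tally $\mathbf c$, define functions on links by

$$F_{\mathbf c}(\omega)=f(\mathbf c\oplus\omega),\qquad F'_{\mathbf c}(\omega)=f'(\mathbf c\oplus\omega).$$

Call a pair $(\mathbf c,\mathbf c')$ *coupled* if $F_{\mathbf c}$ and $F'_{\mathbf c'}$ depend on a common bit.

This is a Holant problem, and general dichotomies are known for Holant problems with Boolean edges (Liu, Meng, and Wang 2026). We need an explicit criterion for edges with several bits and vertices of unbounded degree, so we argue directly. The first step below borrows two ideas. Miklau and Suciu (2007) detect a common variable through the degree of a product of multilinear polynomials. Kenig and Suciu (2021) use the fact that three probability values per variable suffice to make such a quadratic expression nonzero.

**Lemma 3** *If there is a coupled pair, the report problem is* #P-*hard.*

*Proof.* **Step 1: a distribution on links.** Let $(\mathbf c,\mathbf c')$ be a maximal coupled pair, and write $F=F_{\mathbf c}$ and $F'=F'_{\mathbf c'}$. Let $U$ be the set of bits on which some $F_{\mathbf x}$ with $\mathbf x>\mathbf c$ depends. Define $U'$ likewise from the $F'_{\mathbf y}$ with $\mathbf y>\mathbf c'$. By maximality, $F'$ depends on no bit of $U$, and $F$ depends on no bit of $U'$.

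Give bit $i$ an indeterminate probability $z_i$, and consider

$$\operatorname{Cov}(F,F')=\mathbb E[FF']-\mathbb E[F]\,\mathbb E[F'].$$

The expectation of a function is multilinear in $z$, and it involves $z_i$ exactly when the function depends on bit $i$. So the covariance has degree exactly two in the variable of a common bit, and is a nonzero polynomial. Its degree is at most two in every $z_i$, and at most one for $i\in U\cup U'$. Hence it takes a value $\kappa\ne0$ at some point with

$$z_i\in\{0,p_i\}\ \text{ for }i\in U\cup U',\qquad z_i\in\{0,p_i,1\}\ \text{ otherwise.}$$

Let $\pi$ be the corresponding product distribution. We can impose $\pi$ on an edge by prescribing some of its bits. All expectations below refer to $\pi$.

For independent links $\omega_1,\omega_2,\dots$, the tally $\mathbf c\oplus\omega_1\oplus\dots\oplus\omega_d$ equals one fixed tally with probability tending to 1. Replacing $f$ by $1-f$ gives an equivalent problem, preserves all dependences on bits, and changes only the sign of $\kappa$. So we may assume that

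$$h(d):=\mathbb E[f(\mathbf c\oplus\omega_1\oplus\dots\oplus\omega_d)]\longrightarrow1.$$

Define $h'$ from $f'$ and $\mathbf c'$, and assume likewise that $h'(d)\to1$.

**Step 2: consequences of maximality.** Let $\chi(\mathbf x)$ be 1 if $\mathbf c\oplus\mathbf x=\mathbf c$, and 0 otherwise. Define $\chi'$ from $\mathbf c'$. Both are multiplicative: $\chi(\mathbf x\oplus\mathbf y)=\chi(\mathbf x)\chi(\mathbf y)$. Pairs strictly above $(\mathbf c,\mathbf c')$ are not coupled, and functions of disjoint sets of bits are independent. Therefore, for all tallies $\mathbf x,\mathbf y$,

$$\operatorname{Cov}(F_{\mathbf c\oplus\mathbf x},F'_{\mathbf c'\oplus\mathbf y})=\kappa\,\chi(\mathbf x)\chi'(\mathbf y).\tag{1}$$

Define signed weights

$$\mu(\omega)=\pi(\omega)\big(F'(\omega)-\mathbb E[F']\big),\qquad\mu'(\omega)=\pi(\omega)\big(F(\omega)-\mathbb E[F]\big).$$

Taking $\mathbf y=0$ or $\mathbf x=0$ in (1) gives

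$$\sum_\omega\mu(\omega)f(\mathbf c\oplus\mathbf x\oplus\omega)=\kappa\chi(\mathbf x),\qquad\sum_\omega\mu'(\omega)f'(\mathbf c'\oplus\mathbf y\oplus\omega)=\kappa\chi'(\mathbf y).\tag{2}$$

In particular, as functions on links,

$$\kappa\chi=\sum_\omega\mu(\omega)F_{\mathbf c\oplus\omega},\qquad\kappa\chi'=\sum_\omega\mu'(\omega)F'_{\mathbf c'\oplus\omega}.\tag{3}$$

Put $\theta=\mathbb E[\chi]$ and $m=\sum_\omega\mu(\omega)\chi(\omega)$. Define $\theta'$ and $m'$ likewise.

We claim that $0<\theta<1$. If $\theta=1$, then $F$ is almost surely constant, contradicting $\kappa\ne0$. If $\theta=0$, then $\mathbf c\oplus\omega>\mathbf c$ whenever $\mu(\omega)\ne0$. By (3), $\chi$ then depends only on bits in $U$. These bits are all zero with positive probability, and $\chi(0)=1$, contradicting $\theta=0$. In the same way, $0<\theta'<1$.

By (3) and (1), $\operatorname{Cov}(\chi,\chi')=mm'/\kappa$. Hence

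$$\gamma:=1+\frac{mm'}{\kappa\theta\theta'}=\frac{\mathbb E[\chi\chi']}{\theta\theta'}\ \ge\ 0.\tag{4}$$

**Step 3: an expansion over edge sets.** Let $H$ be a simple bipartite graph with sides $L$ and $R$, and let $d,d'$ be at least its maximum degree. Attach pendant edges until every vertex of $L$ has degree $d$ and every vertex of $R$ has degree $d'$. Impose $\pi$ on all edges. Then attach further pendant edges, with all bits prescribed, that contribute the tally $\mathbf c$ at each vertex of $L$ and $\mathbf c'$ at each vertex of $R$. Let $Z(d,d')$ be the probability that all vertices of $L\cup R$ report 1. The reports of the new leaves are left free.

In the sum defining $Z(d,d')$, give each edge of $H$ two summation variables: $\omega$, read by its left end, and $\omega'$, read by its right end. Their weight is

$$\pi(\omega)[\omega=\omega']=\pi(\omega)\pi(\omega')+\Delta(\omega,\omega'),$$

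which defines $\Delta$. When all other summation variables are fixed, the rest of the summand involves these two only through a product $f(\mathbf c\oplus\mathbf x\oplus\omega)f'(\mathbf c'\oplus\mathbf y\oplus\omega')$. By (1) and (2), this product has the same sum against $\Delta$ as against $\mu(\omega)\mu'(\omega')/\kappa$. So we may replace $\Delta$ by the latter weight, one edge at a time.

Now expand according to the set $S$ of edges of $H$ that take this second term. For each $S$, the sum is $\kappa^{-|S|}$ times a product over vertices. A vertex of $L$ meeting no edge of $S$ contributes $h(d)$. Suppose it meets $j\ge1$ edges of $S$. Apply (2) to one of them, and use the multiplicativity of $\chi$ for its other $d-1$ random edges. The contribution is $\kappa m^{j-1}\theta^{d-j}$, with $0^0=1$. The vertices of $R$ are symmetric. Thus

$$Z(d,d')=\theta^{d|L|}\,(\theta')^{d'|R|}\;P_H\!\left(\frac{h(d)}{\theta^d},\frac{h'(d')}{(\theta')^{d'}}\right),$$

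where

$$P_H(\xi,\xi')=\sum_S\kappa^{-|S|}\prod_{u\in L}w(\deg_Su)\prod_{v\in R}w'(\deg_Sv).$$

Here $w(0)=\xi$ and $w(j)=\kappa m^{j-1}\theta^{-j}$ for $j\ge1$, and $w'$ is defined likewise from $\xi',m',\theta'$. The polynomial $P_H$ does not depend on $d$ or $d'$.

**Step 4: interpolation.** The numbers $h(d)/\theta^d$ are computable in time polynomial in $d$. The ratio of consecutive terms tends to $1/\theta>1$, so they are distinct from some constant index on. The same holds on the right. Hence $(|L|+1)(|R|+1)$ instances of polynomial size determine $P_H$.

Suppose $mm'=0$, and take $|L|=|R|=n$. A set $S$ contributes to $P_H(0,0)$ only if it covers every vertex and has degree one throughout one side. Such a set is a perfect matching. So $P_H(0,0)$ is $(\kappa/(\theta\theta'))^n$ times the number of perfect matchings, and (F2) applies.

Suppose $mm'\ne0$, so that $\gamma\ne1$. Put $\xi=2\kappa/m$ and $\xi'=2\kappa/m'$. Then $w(j)=(\kappa/m)\big((m/\theta)^j+0^j\big)$ for all $j\ge0$, and similarly for $w'$. Expanding the products and summing over $S$ gives

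$$P_H(\xi,\xi')=(\kappa/m)^{|L|}(\kappa/m')^{|R|}\sum_{X\subseteq L,\;Y\subseteq R}\gamma^{e(X,Y)},$$

where $e(X,Y)$ counts the edges between $X$ and $Y$. Let $H$ be the incidence graph of a simple graph with vertex set $L$ and edge set $R$. Summing over $Y$ leaves the sum in (F3) for

$$K=\begin{pmatrix}2&1+\gamma\\1+\gamma&1+\gamma^2\end{pmatrix}.$$

The entries are positive by (4), and the determinant is $(1-\gamma)^2\ne0$. So (F3) applies. □

**Remote atoms** We would like to glue many copies of a world containing a remote atom. However, a first-order definition may detect the gluing and change its behavior. We control this by choosing a pivotal atom as far away as possible.

**Lemma 4** *If a local network $\mathbb B$ with probabilities in $(0,1)$ has a remote atom, then $\mathsf{DINF}(\mathbb B)$ is* #P-*hard.*

*Proof.* Let $s$ be a concept with a remote atom. The *depth* of an atom, seen from $a$, is the least distance from $a$ to an individual that it mentions.

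Apply (F1) to the disjoint union of any two worlds. By locality, $\varphi_s(a)$ is determined by a neighborhood of fixed radius, uniformly over all worlds (compare Otto 2004). So the depths of pivotal atoms for $s$ have a finite maximum $\rho$, and $\rho\ge1$. We obtain the following rule.

$(*)$ *Changing any set of atoms of depth greater than $\rho$ preserves $\varphi_s(a)$.*

Indeed, flip them one at a time. No flip changes the set of individuals within distance $\rho$ of $a$, so none of the atoms is pivotal when it is flipped.

Choose a world $W$, an individual $a$, and an atom $\alpha$ of depth $\rho$ that is pivotal for $s(a)$. Let $I$ be the set of individuals at distance less than $\rho$ from $a$, and let $O$ be the rest. Then $a\in I$, and $\alpha$ mentions only members of $O$. The *cross atoms* are the true atoms of $W$ that join $I$ to $O$. There is at least one, and each has its end in $I$ at distance $\rho-1$ from $a$.

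Given a simple bipartite graph, take a copy $I_u$ of $I$ for each vertex $u$, and a copy $O_e$ of $O$ for each edge $e$. Let $a_u\in I_u$ be the copy of $a$. The bits of an edge $e=\{u,v\}$ are:

- the copies of the cross atoms between $I_u$ and $O_e$;
- the copies of the cross atoms between $I_v$ and $O_e$;
- the copy of $\alpha$ in $O_e$.

Use evidence to fix all other atoms inside each copy as in $W$, and to make all remaining root atoms false. This evidence has polynomial size and positive probability, and it leaves the bits independent.

Fix values of all bits and a vertex $u$, and let $B_u=I_u\cup\bigcup_{e\ni u}O_e$. A path from $a_u$ needs at least $\rho$ steps to leave $I_u$, and at least $\rho+1$ steps to leave $B_u$. By $(*)$, we may make false every atom that mentions no member of $B_u$ without changing $\varphi_s(a_u)$.

Apart from isolated individuals, what remains is the base $I_u$ with one piece $O_e\cup I_v$ for each edge $e=\{u,v\}$. The pieces are disjoint because the graph is simple, and no true atom joins two of them. The shape of a piece is determined by the link $\omega_e$ and by the side of $u$. If $\omega_e=0$, the piece is disconnected from the base and can be discarded by locality. By Lemma 1, $\varphi_s(a_u)$ is therefore a function of $\bigoplus_{e\ni u}\omega_e$. Call this function $f$ on the left and $f'$ on the right.

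Prescribed bits are literals on root atoms, and prescribed reports are literals on the atoms $s(a_u)$. So the report problem for $f,f'$ reduces to $\mathsf{DINF}(\mathbb B)$.

Finally, consider a single edge whose left cross atoms are true and whose right cross atoms are false. Up to disconnected individuals, its left end sees $W$, or $W$ with $\alpha$ flipped. Hence $F_0$ depends on the bit $\alpha$. By symmetry so does $F'_0$. The pair $(0,0)$ is coupled, and Lemma 3 applies. □

**Shared roles** Without remote atoms, single individuals can serve as vertices.

**Lemma 5** *If a local network $\mathbb B$ with probabilities in $(0,1)$ has a shared role and no remote atom, then $\mathsf{DINF}(\mathbb B)$ is* #P-*hard.*

*Proof.* Let $r(a,b)$ be pivotal for $s(a)$ in $W$, and let $r(a',b')$ be pivotal for $s'(b')$ in $W'$, with $a\ne b$ and $a'\ne b'$.

Given a simple bipartite graph, use its vertices as the domain. Give each left vertex the root concepts and loops of $a$ in $W$, and each right vertex those of $b'$ in $W'$. The bits of an edge are all the role atoms between its ends, in both directions. Make all other role atoms false.

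As there is no remote atom, a defined concept at a vertex depends only on atoms that mention that vertex. By locality and Lemma 1, $s$ on the left and $s'$ on the right are functions $f$ and $f'$ of the tally of incident links. So the report problem for $f,f'$ reduces to $\mathsf{DINF}(\mathbb B)$.

Let $\mathbf c$ be the tally of the links of $a$ in $W$, viewed as a left vertex, omitting the link to $b$. Let $\mathbf c'$ be the tally of the links of $b'$ in $W'$, viewed as a right vertex, omitting the link to $a'$. Both $F_{\mathbf c}$ and $F'_{\mathbf c'}$ depend on the bit that represents $r$ from left to right. Lemma 3 applies. □

Lemmas 2, 4 and 5, together with Theorem 2, prove Theorem 1.

## Consequences and Limits

**Description logics** The bodies of the language EL of Cozman and Mauá (2015) are conjunctions of concepts and of formulas $\exists y:r(x,y)\wedge s(y)$. Hardness turns out to be the rule in this language.

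**Corollary 1** *Every* EL *network with probabilities in $(0,1)$ that contains a quantifier has* #P-*hard data complexity.*

*Proof.* Take the first concept $t$, in a topological order, whose body contains a formula $\exists y:r(x,y)\wedge s(y)$. Every concept in that body unfolds to a nonempty conjunction of root concepts. On the domain $\{a,b\}$, make all root concepts true, make every role hold from $a$ to $b$, and make all other role atoms false. Then $t(a)$ holds. It fails if a conjunct of $s$ is made false at $b$, so there is a remote atom. □

**Corollary 2** *For local networks written in two-variable logic with counting, and in particular in $\mathcal{ALCQI}$, the criterion of Theorem 1 is decidable.*

*Proof.* Expand the counting quantifiers to compute $q$. By the proof of Lemma 2, it suffices to try finitely many candidates in $\mathsf{DLDiet}^{\ge}$, with numbers at most $q$. The candidates are themselves two-variable formulas with counting. Equivalence on finite worlds can be tested because finite satisfiability is decidable for that logic (Grädel, Otto, and Rosen 1997). □

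**Fixed points** The method also reaches beyond first-order logic. The language $\mu\mathcal{ALCQ}$ has Boolean operators, restrictions $\exists^{\ge k}y:r(x,y)\wedge\varphi(y)$, and least and greatest fixed points, but no inverse roles. It can express reachability.

**Proposition 1** *Let $\mathbb B$ have bodies in $\mu\mathcal{ALCQ}$ and probabilities in $(0,1)$. Either $\mathbb B$ is equivalent to a network in $\mathsf{DLDiet}^{\ge}$, or $\mathsf{DINF}(\mathbb B)$ is* #P-*hard.*

*Proof.* Let $q\ge1$ bound the numbers in $\mathbb B$. We use the usual bisimulation argument. Suppose the individuals of two worlds are labeled, and each label determines the root concepts and, for each role, the number of successors with each label, truncated at $q$. By induction on formulas and on fixed-point stages, equally labeled individuals agree on every $\varphi_s$. This has three consequences.

1. The value $\varphi_s(a)$ depends only on the part of the world reachable from $a$ along roles.
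2. Lemma 1 holds when the base is $\{a\}$ and no role enters $a$.
3. We may replace $a$ by a fresh individual with the same root concepts, where each true atom $r(a,b)$ becomes an $r$-edge to the copy of $b$ in its own fresh copy of the world.

Suppose each $\varphi_s(a)$ is determined by the root concepts of $a$ and its number of successors under each role. By item 2, applied to stars, these numbers matter only up to $q$. The network is then equivalent to one in $\mathsf{DLDiet}^{\ge}$.

Otherwise, two worlds agree on these data and disagree on some $\varphi_s(a)$. Apply item 3 to both. After renaming and adding isolated individuals, they have the same domain and agree on all atoms that mention $a$. Moving from one to the other by single flips gives a remote pivotal atom in a world where no role enters $a$.

Use the construction of Lemma 4 with $I=\{a\}$. Only members of $B_u$ are reachable from $a_u$. So items 1 and 2 show that $\varphi_s(a_u)$ is a function of the tally at $u$, with the sets $O_e$ as pieces. The pair $(0,0)$ is coupled as before. □

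**Where the dichotomy ends** Neither locality nor the bound on arity can simply be removed from Theorem 1. The proof adapts the delayed diagonalization of Ladner (1975).

**Theorem 3** *Assume* FPT ≠ W[1]. *In each of the following classes there is a first-order network, with all probabilities $1/2$ and one defined concept, whose data complexity is neither in* FP *nor* #P-*hard:*

*(i) networks with unary and binary roots, not required to be local;*

*(ii) local networks with binary and ternary roots.*

*Proof.* The assumption says that the clique problem is not fixed-parameter tractable, and it implies P ≠ NP.

Put $k_1=2$. Given $k_i$, consider all Turing machines with descriptions of length at most $k_i$, stopped after $(n+2)^{k_i^3}$ steps on inputs of length $n$. For each one, search for an input on which it fails to decide SAT. The search ends because P ≠ NP. Let $n_i$ be its running time, which we may take to exceed $k_i$ and the length of every input found. Put $k_{i+1}=2^{n_i}$.

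The set $\mathcal S=\{k_1,k_2,\dots\}$ is decidable in polynomial time in binary notation: to test $k$, generate the sequence, and abandon any search that exceeds $\log_2k$ steps. Every set of positive integers decidable in nondeterministic time $O(2^n)$ on $n$-bit inputs is the set of sizes of the finite models of a sentence with binary relations (Kopczyński and Tan 2015, Proposition 3.1). Let $\Phi$ be such a sentence for $\mathcal S$.

For (i), take as roots the relations of $\Phi$, a concept *sel*, and a role *edge*. Define $t(x)\Leftrightarrow\Psi$. The sentence $\Psi$ says that the set of individuals in *sel* is nonempty, is a clique of *edge*, and induces a model of $\Phi$.

Suppose inference is polynomial. Given a graph and a number $k$, find $k'\in\mathcal S$ with $k'\ge k$, and add $k'-k$ vertices adjacent to all others. Let $C_\ell$ be the number of $\ell$-cliques of the result. Replace each vertex by $j$ pairwise nonadjacent twins, and let $\mathbf E$ describe this graph completely through *edge*. Then

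$$2^N\,\mathbb P(t(1)\mid\mathbf E)=\sum_{\ell\in\mathcal S}b_\ell\,C_\ell\,j^\ell,$$

where $b_\ell>0$ is the probability of $\Phi$ on $\ell$ individuals. Interpolation in $j$ reveals whether $C_{k'}>0$, that is, whether the original graph has a $k$-clique. This is a fixed-parameter algorithm, a contradiction.

Suppose instead that inference is #P-hard. Then SAT is decided in time $(n+2)^c$, for some $c$, with an inference oracle. If $N<k_{i+1}$, the sentence $\Psi$ forces *sel* to have at most $k_i$ members. We can then compute the probability of $\Psi$ together with any root evidence by listing all such sets and all structures on them. Every atom $t(a)$ is equivalent to $\Psi$, so these numbers answer every oracle query on such a domain.

Substituting this procedure for the oracle gives a machine that runs in time $(n+2)^{O(k_i^2)}$ and is correct whenever $(n+2)^c<2^{n_i}$. For large $i$, its description has length at most $k_i$, it respects the bound $(n+2)^{k_i^3}$, and it is correct for all $n\le n_i$. This contradicts the choice of $n_i$.

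For (ii), give every root an additional first argument, and fill it with $x$ in the body of $t(x)$. The body now concerns only $x$ and its *sel*-successors, so it is local. Different individuals use disjoint root atoms. Hence the probability of any evidence is a product of $N$ probabilities for network (i). Conversely, network (i) is simulated by the atoms with first argument 1. The two inference problems are therefore Turing-equivalent. □

**Discussion** The table applies Theorem 1 to some small networks, for any probabilities in $(0,1)$.

| Definitions | Reason | $\mathsf{DINF}$ |
|---|---|---|
| $s(x)\Leftrightarrow\exists^{\ge3}y:r(x,y)\wedge\neg r'(y,x)$ | reverse $r'$ | FP |
| $s(x)\Leftrightarrow\exists y,z:r(x,y)\wedge r(z,y)$ | equivalent to $\exists y:r(x,y)$ | FP |
| $s(x)\Leftrightarrow\exists y:r(x,y)$ and $t(x)\Leftrightarrow\exists y:r(y,x)$ | shared role | #P-hard |
| $s(x)\Leftrightarrow\exists y:r(x,y)\wedge r(y,x)$ | shared role | #P-hard |
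| $s(x)\Leftrightarrow\exists y,z:r(x,y)\wedge r(y,z)\wedge r(z,x)$ | remote atom | #P-hard |

Our reductions use negative evidence on roles. So the third row is consistent with the polynomial algorithm of Cozman and Mauá (2018) for positive assignments. The exclusion of probability 1 is tied to locality: a role that always holds joins all individuals, so quantifying over neighbors becomes unrestricted quantification.

## Conclusion

We have determined the data complexity of every local first-order network with unary and binary roots, unary definitions without individual names, and probabilities in $(0,1)$. Unless FP = #P, such a network is tractable exactly when it can be rewritten in DLDiet extended with counting, loops, and Boolean combinations of consistently oriented roles. For these networks, exact threshold queries remain polynomial with a binary domain size.

Our results do not cover evidence on defined roles, or fixed points combined with inverse roles. They also do not classify the problem when only positive evidence is allowed, where more networks are known to be tractable.

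## References

Amarilli, A., and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science* 18(1).

Baker, A., and Wüstholz, G. 1993. Logarithmic forms and group varieties. *Journal für die reine und angewandte Mathematik* 442:19–62.

Bulatov, A., and Grohe, M. 2005. The complexity of partition functions. *Theoretical Computer Science* 348:148–186.

Cozman, F. G., and Mauá, D. D. 2015. Bayesian networks specified using propositional and relational constructs: Combined, data, and domain complexity. In *AAAI*.

Cozman, F. G., and Mauá, D. D. 2018. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence* 262:96–141.

Dalvi, N., and Suciu, D. 2012. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6).

Fink, R., and Olteanu, D. 2016. Dichotomies for queries with negation in probabilistic databases. *ACM Transactions on Database Systems* 41(1).

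Gaifman, H. 1982. On local and non-local properties. In *Proceedings of the Herbrand Symposium*, 105–135.

Govorov, A.; Cai, J.-Y.; and Dyer, M. 2020. A dichotomy for bounded degree graph homomorphisms with nonnegative weights. In *ICALP*.

Grädel, E.; Otto, M.; and Rosen, E. 1997. Two-variable logic with counting is decidable. In *LICS*.

Kenig, B., and Suciu, D. 2021. A dichotomy for the generalized model counting problem for unions of conjunctive queries. In *PODS*.

Kopczyński, E., and Tan, T. 2015. On the variable hierarchy of first-order spectra. *ACM Transactions on Computational Logic* 16(2). arXiv:1403.2225.

Kůla, V.; Kuang, Q.; Wang, Y.; Wang, Y.; and Kuželka, O. 2026. Tractable weighted first-order model counting with bounded treewidth binary evidence. In *AAAI*.

Kuželka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research* 70:1281–1307.

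Ladner, R. E. 1975. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1):155–171.

Liu, C.; Meng, B.; and Wang, J. 2026. A full complexity dichotomy for complex-valued Boolean Holant problems. arXiv:2610.00081.

Miklau, G., and Suciu, D. 2007. A formal analysis of information disclosure in data exchange. *Journal of Computer and System Sciences* 73(3):507–534.

Otto, M. 2004. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic* 130:173–205.

Valiant, L. G. 1979. The complexity of computing the permanent. *Theoretical Computer Science* 8(2):189–201.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*.
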